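# Kernel estimation of the essential supremum of a regression function on a Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a design variable in $\mathbb R^d$, the supremum of a trimmed kernel regression estimate converges almost surely to the essential supremum of the regression function, whatever the design distribution. We ask when this holds in an infinite-dimensional Hilbert space, where the differentiation theorem behind the result is false. The answer is a necessary and sufficient condition on the kernel and the bandwidths. The Epanechnikov kernel gives strong universal consistency if and only if $h_n\to\infty$ and $h_n^2/\log n\to0$. The Laplace kernel gives it for bandwidths tending slowly to zero. The Gaussian kernel gives it for no sequence of bandwidths.

*AMS classification:* Primary 62G08; secondary 62G20, 28A15.

*Key words and phrases:* Essential supremum, functional data, kernel estimate, universal consistency.

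## 1 Introduction

Let $H$ be a separable real Hilbert space of infinite dimension, and let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of an $H\times\mathbb R$-valued pair $(X,Y)$ with integrable $Y$. Denote the law of $X$ by $\mu$, and suppose that $m(x)=\mathbf E\{Y|X=x\}$ is essentially bounded. Our aim is to recover
$$\operatorname{ess\,sup}(m)=\inf\{t\in\mathbb R:\ \mu(m>t)=0\}$$
from the first $n$ observations, with no assumption on $\mu$ and no continuity of $m$.

With $\mathbb R^d$ in place of $H$, this problem was solved by Kohler, Krzyżak and Walk (2010). They maximize a kernel regression estimate over those centers that have enough data nearby. They prove strong consistency if
$$\mathbf E\{|Y|\log_+|Y|\}<\infty \tag{1}$$
and the bandwidths satisfy $h_n\to0$ and $h_n^d\log n\to\infty$. Their proof uses that local averages of $m$ converge to $m$ almost everywhere.

In $H$ this convergence can fail even for Gaussian $\mu$ (Preiss (1981); see [11] for a recent spectral condition). Accordingly, kernel and nearest neighbor rules are not universally consistent in function spaces, and positive results rest on conditions on the distribution. See Abraham, Biau and Cadre (2006), Cérou and Guyader (2006) and Györfi et al. (2026). Maximizing over the center does not by itself help: Preiss, Riss and Tišer (2021) found a set of positive Gaussian measure whose relative measure in balls tends to zero with the radius, uniformly in the center.

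Large balls behave better. In $H$, an inequality between two measures on all large balls is known to imply the same inequality on all Borel sets. For this "positivity principle" and related facts see Preiss and Tišer (1991) and Riss (2001). It concerns exact measures of balls with unrestricted radii, and its direct empirical version is inconsistent (Remark 3).

In this paper we determine exactly which Hölder continuous kernels with at least polynomial decay, and which bandwidths, make the kernel estimate of $\operatorname{ess\,sup}(m)$ consistent for **all** distributions on $H\times\mathbb R$ with essentially bounded $m$ that satisfy (1). Some special cases are:

| Kernel | Necessary and sufficient condition |
|---|---|
| $(1-\Vert u\Vert^2)_+$ | $h_n\to\infty$ and $h_n^2/\log n\to0$ |
| $\exp(-\Vert u\Vert^4)$ | $h_n\to\infty$ and $h_n^4/\log\log n\to0$ |
| $\exp(-\Vert u\Vert^2)$ | no sequence $(h_n)$ works |
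| $\exp(-\Vert u\Vert)$ | $h_n\to0$ and $\liminf h_n^2\log\log n>0$ |

To our knowledge, no distribution-free consistency result for this estimate in infinite dimensions was available before.

### 1.1 Notation

The norm and inner product of $H$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We write $z_+=\max\{z,0\}$, $\log_+z=\log\max\{z,1\}$, and $\mathcal L(Z)$ for the law of $Z$. Throughout, $n\ge3$ and $\alpha_n=1/\log n$.

### 1.2 Outline

Section 2 introduces the estimate. Section 3 states the characterization and two corollaries, and Section 4 contains the proofs.

## 2 Definition of the estimate

Let $\tilde K:[0,\infty)\to[0,1]$ be nonincreasing with $\tilde K(0)=1$. Suppose that for some $c>0$ and $\kappa\in(0,1]$,
$$|\tilde K(s)-\tilde K(t)|\le c|s-t|^\kappa\quad\text{and}\quad t^\kappa\tilde K(t)\le c\qquad(s,t\ge0).\tag{2}$$
Put $K(u)=\tilde K(\|u\|^2)$ and $K_{x,h}(y)=K((x-y)/h)$.

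Let $\mathcal P_n\subset(0,\infty)$ be a nonempty deterministic finite set of bandwidths whose cardinality grows at most polynomially in $n$. The main case is $\mathcal P_n=\{h_n\}$. Call $(x,h)\in H\times\mathcal P_n$ *admissible* if
$$\frac1n\sum_{i=1}^nK_{x,h}(X_i)\ge\frac1{\log n},\tag{3}$$
and define, with $\sup\emptyset=-\infty$,
$$\hat M_n=\sup_{(x,h)\text{ admissible}}\ \frac{\sum_{i=1}^nY_iK_{x,h}(X_i)}{\sum_{i=1}^nK_{x,h}(X_i)}.\tag{4}$$

**Remark 1.** Kohler, Krzyżak and Walk (2010) fix $r>0$ with $c_1=\tilde K(r^2)>0$ and require that a fraction $1/\log n$ of the data lie within distance $rh_n$ of $x$. This implies (3) up to the factor $c_1$. In $H$ their requirement is too strict for every sequence $(h_n)$, which is why we use (3).

Suppose first that $h_n\ge h>0$ along a subsequence. Let $X$ be uniform on $\{0,z,-z\}$ and $Y=1_{\{X=0\}}$, where $0<c(\|z\|/h)^{2\kappa}\le c_1/2$. Under their requirement one of the three kernel weights is at least $c_1$. By (2), the weight of $0$ exceeds the larger of the other two by at most $c_1/2$. So the estimate is at most $2/3+o(1)$ along the subsequence.

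If $h_n\to0$, choose $n_1<n_2<\dots$ with $\sum_k h_{n_k}<\infty$. Let $X=\sum_k2rh_{n_k}e_{k,J_k}$, with orthonormal $e_{k,j}$ and $J_k$ uniform on $\{1,\dots,n_k^4\}$. Almost surely, for large $k$, the first $n_k$ design points are more than $2rh_{n_k}$ apart, and no center qualifies.

## 3 Main result

We call $\hat M_n$ *strongly universally consistent* if $\hat M_n\to\operatorname{ess\,sup}(m)$ a.s. whenever (1) holds and $m$ is essentially bounded. The criterion involves the kernel weight as a function of the squared distance, raised by the trimming level:
$$g_{n,h}(R)=\tilde K(R/h^2)+\alpha_n\qquad(R\ge0).$$

Let $\delta\in(0,1)$ and $C,U>0$. A function $g$ has a *$(\delta,C,U)$-edge* at $R\ge U$ if
$$g(R+\delta)\le\delta\, g(R)\qquad\text{and}\qquad g(R-u)\le e^{C(1+u)}g(R)\quad(0\le u\le U).\tag{5}$$
Thus an edge is a sharp drop, preceded by a stretch of length $U$ on which the decay is at most exponential. Let $L_n(\delta,C)$ be the supremum of all $U$ for which some $g_{n,h}$, $h\in\mathcal P_n$, has a $(\delta,C,U)$-edge. If there is no such $U$, put $L_n(\delta,C)=0$.

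**Theorem 1.** *Let $K$, $\mathcal P_n$ and $\hat M_n$ be as in Section 2. The following are equivalent.*

**a)** *$\hat M_n$ is strongly universally consistent.*

**b)** *$\hat M_n\to\operatorname{ess\,sup}(m)$ in probability for every $\mu$ and every response $Y=1_A(X)$ with a Borel set $A$.*

**c)** *For every $\delta\in(0,1)$ and every infinite $\mathcal N\subseteq\mathbb N$ there is a $C>0$ with*
$$\limsup_{n\to\infty,\ n\in\mathcal N}L_n(\delta,C)=\infty .$$

**Corollary 1.** *Let $\mathcal P_n=\{h_n\}$ and $p>0$. Strong universal consistency holds*

**a)** *for $K(u)=(1-\|u\|^2)_+^p$ if and only if $h_n\to\infty$ and $h_n^{2p}/\log n\to0$;*

**b)** *for $K(u)=\exp(-\|u\|^p)$, $p>2$, if and only if $h_n\to\infty$ and $h_n^{2p/(p-2)}/\log\log n\to0$;*

**c)** *for $K(u)=\exp(-\|u\|^p)$, $p<2$, if and only if $h_n\to0$ and $\liminf h_n^{2p/(2-p)}\log\log n>0$;*

**d)** *for $K(u)=\exp(-\|u\|^2)$ for no sequence $(h_n)$.*

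The Gaussian kernel does work if one also maximizes over the bandwidth. Kernels such as $(1+\|u\|^2)^{-p}$ fail even then.

**Corollary 2.** *If $\inf\{\tilde K(2t)/\tilde K(t):\tilde K(t)>0\}=0$, then $\hat M_n$ is strongly universally consistent for $\mathcal P_n=\{2^j:j\in\mathbb Z,\ |j|\le n\}$. If the infimum is positive, no choice of $(\mathcal P_n)$ makes it so.*

**Remark 2.** If $h_n\to\infty$, the quotient in (4) converges a.s. to the constant $\mathbf EY$, uniformly on bounded sets of centers. So in Corollary 1 a) and b) the regression estimate learns nothing about $m$ at any fixed point, yet its supremum is consistent.

The reason is that moving the center far away, in a direction almost orthogonal to the data, adds a constant to all squared distances. The supremum therefore has access to all translates of $g_{n,h}$. Near an edge, mixtures of these translates approximate exponential functions, and exponential weights suffice by Lemma 2 below. Since the relevant centers escape to infinity, we make no claim about the location of the maximum.

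**Remark 3.** Continuity of the kernel cannot be dropped. The naive kernel $\tilde K=1_{[0,1]}$ satisfies condition c) of Theorem 1 whenever $h_n\to\infty$. Fix a unit vector $e$, let $G$ be a nondegenerate Gaussian vector in $e^\perp$, put $X=G/\|G\|$, and let $Y$ be an independent random sign.

The design points are a.s. linearly independent. Hence there are $\varepsilon>0$ and $v\in e^\perp$ with $\|v\|\le1$ and $\langle v,X_i\rangle=\varepsilon Y_i$ for $i\le n$. For $x=v+(h_n^2-1-\|v\|^2)^{1/2}e$ we get $\|x-X_i\|^2=h_n^2-2\varepsilon Y_i$. So $\hat M_n=1$ eventually, although $m=0$.

## 4 Proofs

We start with three lemmas. The first replaces the Vapnik–Chervonenkis bounds available in $\mathbb R^d$. Its truncation step is taken from Kohler, Krzyżak and Walk (2010).

**Lemma 1.** *Under (1),*
$$\max_{h\in\mathcal P_n}\sup_{x\in H}\Big|\frac1n\sum_{i=1}^nY_iK_{x,h}(X_i)-\mathbf E\{YK_{x,h}(X)\}\Big|=o(\alpha_n)\quad a.s.$$
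*In particular, this holds with all responses replaced by $1$.*

**Proof.** Let $\lambda=n^{1/10}$. We have
$$\log n\cdot|Y|1_{\{|Y|>\lambda\}}\le10\,|Y|\log_+|Y|\cdot1_{\{|Y|>\lambda\}}.$$
By (1) and the strong law of large numbers, the expectation and the sample mean of the right-hand side tend to zero a.s. So we may replace $Y_i$ by $W_i=Y_i1_{\{|Y_i|\le\lambda\}}$, and $Y$ likewise.

For fixed $h$, call the resulting supremum over $x$ $D_n(h)$. The following bounds do not depend on $\mu$, so by rescaling $X$ we may take $h=1$. With independent random signs $\xi_i$, symmetrization gives
$$\mathbf ED_n(1)\le2\,\mathbf E\sup_x\Big|\frac1n\sum_{i}\xi_iW_i\tilde K(\|x-X_i\|^2)\Big|.\tag{6}$$

Put $\bar K(t)=\lambda\int_t^{t+1/\lambda}\tilde K(s)\,ds$. This function is $\lambda$-Lipschitz. By (2), $|\bar K-\tilde K|\le c\lambda^{-\kappa}$, and $\bar K(t)\le c\lambda^{-\kappa}$ for $t\ge\lambda$. Condition on the data, and set
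$$I_j=\{i\le n:\|X_i-X_j\|\le2\sqrt\lambda\},\qquad S_j=\sup_{\|x-X_j\|\le\sqrt\lambda}\Big|\frac1n\sum_{i\in I_j}\xi_iW_i\bar K(\|x-X_i\|^2)\Big|.$$
If $\|x-X_j\|\le\sqrt\lambda$ and $i\notin I_j$, then $\|x-X_i\|^2>\lambda$. Hence the supremum in (6) is at most
$$\max_{j\le n}S_j+2c\lambda^{-\kappa}\frac1n\sum_i|Y_i|.$$

The contraction inequality (Ledoux and Talagrand (1991), Theorem 4.12) states that
$$\mathbf E\sup_{t\in T}\Big|\sum_i\xi_i\phi_i(t_i)\Big|\le2\Lambda\,\mathbf E\sup_{t\in T}\Big|\sum_i\xi_it_i\Big|$$
for bounded $T$ and $\Lambda$-Lipschitz functions $\phi_i$ with $\phi_i(0)=0$. Apply it to $\phi_i=W_i(\bar K-\bar K(0))$ with $\Lambda=\lambda^2$, and expand
$$\|x-X_i\|^2=\|x-X_j\|^2-2\langle x-X_j,X_i-X_j\rangle+\|X_i-X_j\|^2.$$
The Cauchy–Schwarz inequality yields
$$\mathbf E_\xi S_j\le\frac{\lambda}{\sqrt n}+2\lambda^2\,\frac{\lambda+4\lambda+4\lambda}{\sqrt n}\le19\,n^{-1/5}.$$

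Changing one sign changes $S_j$ by at most $2\lambda/n$. By the bounded differences inequality (McDiarmid (1989)), $S_j-\mathbf E_\xi S_j$ is sub-Gaussian with variance factor $\lambda^2/n$. Thus
$$\mathbf E_\xi\max_jS_j\le19n^{-1/5}+\lambda\sqrt{2\log n/n},$$
and $\mathbf ED_n(h)=O(n^{-\kappa/10})$ uniformly in $h$. The same inequality, applied to the data, gives
$$\mathbf P\{D_n(h)>\mathbf ED_n(h)+n^{-1/5}\}\le\exp(-n^{2/5}/2).$$
A union bound over $\mathcal P_n$ and the Borel–Cantelli lemma finish the proof. □

In the next two lemmas, $f:H\to[-1,1]$ is measurable with $\mu(f>0)>0$. Lemma 2 is a form of the positivity principle mentioned in Section 1, and we claim no novelty for it.

**Lemma 2.** *There is a $\tau_0>0$ such that for every $\tau\ge\tau_0$ some $x_\tau\in H$ satisfies*
$$\Delta(\tau):=\int f(y)e^{-\tau\|x_\tau-y\|^2}\mu(dy)>0.$$

**Proof.** Otherwise there are arbitrarily large $\tau$ with $\int f(y)e^{-\tau\|x-y\|^2}\mu(dy)\le0$ for all $x$. Let $P_d$ be the projection onto the span of the first $d$ vectors of an orthonormal basis. Let $w\ge0$ be bounded and continuous on $P_kH$, and let $d\ge k$.

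Multiply the inequality by $(\tau/\pi)^{d/2}w(P_kx)$ and integrate over $x\in P_dH$. This gives
$$\int f(y)\,w_\tau(P_ky)\,e^{-\tau\|y-P_dy\|^2}\mu(dy)\le0,$$
where $w_\tau$ is the convolution of $w$ with the centered normal law of covariance $I/(2\tau)$. Let $d\to\infty$ and then $\tau\to\infty$. We obtain $\mathbf E\{f(X)w(P_kX)\}\le0$ for all such $w$, so $\mathbf E\{f(X)|P_kX\}\le0$ a.s. Martingale convergence gives $f(X)\le0$ a.s., a contradiction. □

**Lemma 3.** *There is a $\delta\in(0,1)$, depending only on $f$ and $\mu$, with the following property. Let $\varphi:\mathbb R\to[0,\infty)$ be nonincreasing, and suppose that for some $C>0$,*
$$\varphi(0)=1,\qquad\varphi(\delta)\le\delta,\qquad\varphi(-u)\le e^{C(1+u)}\quad(u\ge0).$$
*Then $\int f(y)\varphi(t+\|x-y\|^2)\mu(dy)>0$ for some $x\in H$ and $t\in\mathbb R$.*

**Proof.** Choose $\delta$ with $\delta e^{\tau_0\delta}<\Delta(\tau_0)$, and suppose that all the integrals in the assertion are nonpositive. For $\tau>0$ and $b\in\mathbb R$ put
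$$J_\tau(b)=\int_{-\infty}^b\varphi(s)e^{\tau s}ds>0.$$
If this is finite, then for $u\ge0$,
$$\int_{-\infty}^b\varphi(t+u)e^{\tau t}dt=e^{-\tau u}J_\tau(b)+e^{-\tau u}\int_b^{b+u}\varphi(s)e^{\tau s}ds.$$
The last term lies in $[0,\varphi(b)e^{\tau b}/\tau]$. Insert $u=\|x-y\|^2$ and integrate against $f\,d\mu$. By our supposition and Fubini's theorem,
$$\int f(y)e^{-\tau\|x-y\|^2}\mu(dy)\le\frac{\varphi(b)e^{\tau b}}{\tau J_\tau(b)}\qquad(x\in H,\ b\in\mathbb R).\tag{7}$$

Suppose $J_{\tau_0}(0)<\infty$. Take $\tau=\tau_0$ and $b=\delta$ in (7). Since $J_{\tau_0}(\delta)\ge1/\tau_0$, we get $\Delta(\tau_0)\le\delta e^{\tau_0\delta}$, a contradiction.

Otherwise $\tau_*=\inf\{\tau>0:J_\tau(0)<\infty\}$ lies in $[\tau_0,C]$. Fix $\tau>\tau_*$ and let
$$\varepsilon=\inf_b\varphi(b)e^{\tau b}/J_\tau(b).$$
Then $(\log J_\tau)'\ge\varepsilon$ almost everywhere. Together with the monotonicity of $\varphi$, this gives
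$$\varphi(b)e^{\tau b}/\tau\le J_\tau(b)\le J_\tau(0)e^{\varepsilon b}\qquad(b\le0).$$
Hence $J_{\tau'}(0)<\infty$ for all positive $\tau'>\tau-\varepsilon$, and so $\varepsilon\le\tau-\tau_*$. The left-hand side of (7) is therefore at most $(\tau-\tau_*)/\tau$. Taking $x=x_{\tau_*}$ and letting $\tau\downarrow\tau_*$ gives $\Delta(\tau_*)\le0$, again a contradiction. □

**Proof of Theorem 1.** Clearly a) implies b).

**c) implies a).** Write $M=\operatorname{ess\,sup}(m)$. Since $\mathbf E\{YK_{x,h}(X)\}\le M\,\mathbf EK_{x,h}(X)$, Lemma 1 and (3) give
$$\limsup_{n\to\infty}\hat M_n\le M\quad a.s.$$

For the lower bound we may assume that $\mu$ is not a point mass, since otherwise the atom can serve as center. Fix $\eta\in(0,1/3)$ and choose a Borel set $A\subseteq\{m>M-\eta\}$ with $0<\mu(A)<1$. Put $q=1-\mu(A)$ and $f=1_A-(1-\eta q)$. We claim that for all large $n$ there are deterministic $x_n\in H$ and $h_n\in\mathcal P_n$ with
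$$\int f(y)\,g_{n,h_n}(\|x_n-y\|^2)\,\mu(dy)>0.\tag{8}$$

Suppose that this fails for all $n$ in an infinite set $\mathcal N$, and take $\delta$ from Lemma 3. By c), there are a $C$ and a subsequence of $\mathcal N$ along which some $g_n=g_{n,h_n}$ has a $(\delta,C,U_n)$-edge at a point $R_n$, with $U_n\to\infty$.

The functions $\varphi_n(s)=g_n(R_n+s)/g_n(R_n)$, $s\ge-U_n$, are nonincreasing and locally uniformly bounded. By Helly's theorem, a further subsequence converges at every point of $\mathbb R$. By (5), the limit satisfies the hypotheses of Lemma 3. With $x$ and $t$ from that lemma, dominated convergence gives, for large $n$ in the subsequence, $R_n+t\ge0$ and
$$\int f(y)\,g_n(R_n+t+\|x-y\|^2)\,\mu(dy)>0.$$
Fix such an $n$, and let $(e_j)$ be an orthonormal sequence. For every $y$,
$$\|x+\sqrt{R_n+t}\,e_j-y\|^2\to R_n+t+\|x-y\|^2\qquad(j\to\infty).$$
As $g_n$ is bounded and continuous, (8) holds with $x_n=x+\sqrt{R_n+t}\,e_j$ for large $j$. This contradicts $n\in\mathcal N$ and proves the claim.

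With $p_n=\int K_{x_n,h_n}d\mu$, inequality (8) reads
$$\int_{A^c}K_{x_n,h_n}d\mu+q\alpha_n<\eta q\,(p_n+\alpha_n).$$
It follows that $p_n>2\alpha_n$ and $\int_{A^c}K_{x_n,h_n}d\mu\le\eta p_n$. Consequently
$$\mathbf E\{YK_{x_n,h_n}(X)\}\ge(M-\eta-2\eta\|m\|_\infty)\,p_n.$$
By Lemma 1, almost surely $(x_n,h_n)$ is eventually admissible and
$$\liminf_{n\to\infty}\hat M_n\ge M-\eta-2\eta\|m\|_\infty.$$
Letting $\eta\to0$ proves a).

**b) implies c).** Suppose that c) fails for $\delta$ and $\mathcal N$. We construct a product of spheres that carries the response $1$. We surround it by mass with response $0$, which no kernel window can avoid. Hiding a set behind small masses at successively finer scales is an idea going back to Davies (1971) and Preiss (1981). Here distant centers must be handled too, and this is where the absence of edges is used.

*Step 1: parameters.* For $i\ge1$ put
$$\sigma_i=2^{-i},\qquad\varepsilon_i=\frac{\sigma_i^2}4,\qquad v_i=\frac{\varepsilon_{i+1}^2}{4i},\qquad C_i=i+4+\frac{36}{v_i},$$
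$$U_i=1+\limsup_{n\to\infty,\ n\in\mathcal N}L_n(\delta,C_i)<\infty.$$
Choose $n_1<n_2<\dots$ in $\mathcal N$ with $L_{n_k}(\delta,C_i)<U_i$ for all $i\le k$. Choose $b_k>1$ with $\tilde K((b_k-1)^2/h^2)\le\alpha_{n_k}$ for all $h\in\mathcal P_{n_k}$. Finally choose integers $d_i\ge6$ so large that, for all $i$,
$$v_id_i\ge4U_i,\qquad\sqrt{\frac{U_i+1}{d_i}}\Big(1+6\sqrt{\frac{U_i+1}{v_i}}\Big)\le1,\qquad d_{i+1}\ge\frac{b_i^2}{\alpha_{n_i}\varepsilon_{i+1}^2}.\tag{9}$$

*Step 2: two measures.* Take mutually orthogonal subspaces $V_i\subset H$ of dimensions $d_i$, and a unit vector $e$ orthogonal to all of them. Write $x^{(i)}$ for the projection of $x$ onto $V_i$.

Let $Z=\sum_iZ^{(i)}$, where the $Z^{(i)}$ are independent and uniform on the spheres of radius $\sigma_i$ in $V_i$. Note that $\|Z\|\le1$. Put $Z_{[i]}=Z-Z^{(i)}$. For integers $a\ge1$, let $G_{i,a}$ be centered normal in $V_i$ with covariance $(a/d_i)I$, independent of $Z$. Define $\gamma=\mathcal L(Z)$ and
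$$\nu=\frac1\delta\sum_\pm\mathcal L(Z\pm\sqrt\delta\,e)+\sum_{i\ge1}\exp(1-i)\,\mathcal L(Z_{[i]})+\sum_{i,a\ge1}\exp(-i-a)\,\mathcal L(Z+G_{i,a}).$$
The measure $\nu$ is finite. The set
$$A=\{y:\ \langle y,e\rangle=0,\ \|y^{(i)}\|=\sigma_i\text{ for all }i\}$$
satisfies $\gamma(A)=1$ and $\nu(A)=0$.

Fix $k$ and $h\in\mathcal P_{n_k}$, and write $g=g_{n_k,h}$ and $\alpha=\alpha_{n_k}$. In the next two steps we prove
$$\mathbf Eg(\|x-Z\|^2)\le\int g(\|x-y\|^2)\,\nu(dy)+2\alpha\qquad(x\in H).\tag{10}$$
For $\|x\|>b_k$ the left-hand side is at most $2\alpha$, so assume $\|x\|\le b_k$.

*Step 3: the case $\|x^{(i)}\|^2>v_id_i$ for some $i\le k$.* Fix a value $y$ of $Z$, and put $R=\|x-y\|^2$ and $z=(y-x)^{(i)}$. By (9), $\|z\|\ge\sqrt{v_id_i}/2\ge1$ and $R\ge U_i$. Since $g$ has no $(\delta,C_i,U_i)$-edge, one of the two conditions in (5) fails at $R$.

Suppose the first fails. One of the points $y\pm\sqrt\delta\,e$ has squared distance at most $R+\delta$ from $x$. Hence
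$$g(R)\le\frac1\delta\sum_\pm g(\|x-(y\pm\sqrt\delta\,e)\|^2).\tag{11}$$

Suppose the second fails, so that $g(R-u)>\exp(C_i(1+u))\,g(R)$ for some $u\in[0,U_i]$. Let $a=\lfloor u\rfloor+1$ and decompose
$$G_{i,a}=\zeta\,\frac z{\|z\|}+G',\qquad\zeta=\sqrt{a/d_i}\;N.$$
Here $N$ is standard normal, and $G'\perp z$ is independent of $N$ with $\mathbf E\|G'\|^2\le a$. Consider the event
$$-1-6\sqrt{a/v_i}\le N\le-6\sqrt{a/v_i},\qquad\|G'\|^2\le2a.$$
Its probability is at least
$$\tfrac12(2\pi)^{-1/2}\exp(-1-36a/v_i)\ge\exp(-3-36a/v_i).$$
On this event $\|z\|\zeta\le-3a$, and $|\zeta|\le1\le\|z\|$ by (9). Therefore
$$\|x-y-G_{i,a}\|^2-R=2\|z\|\zeta+\zeta^2+\|G'\|^2\le\|z\|\zeta+2a\le-a\le-u.$$
Since $1\le a\le1+u$, we conclude that
$$\exp(-i-a)\,\mathbf Eg(\|x-y-G_{i,a}\|^2)\ge\exp(-C_ia)\,g(R-u)\ge g(R).\tag{12}$$

Thus for every $y$, $g(R)$ is at most the right-hand side of (11) plus the sum over all $a\ge1$ of the left-hand side of (12). Integration with respect to $\gamma$ gives (10).

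*Step 4: the case $\|x^{(i)}\|^2\le v_id_i$ for all $i\le k$.* Let $T_i=\langle x,Z^{(i)}\rangle$ and $I=\inf\{i:T_i\le\varepsilon_i\}$. On $\{T_i\le\varepsilon_i\}$ we have
$$\|x-Z\|^2=\|x-Z_{[i]}\|^2+\sigma_i^2-2T_i\ge\|x-Z_{[i]}\|^2+2\varepsilon_i.\tag{13}$$
In particular,
$$\mathbf E\{g(\|x-Z\|^2)1_{\{I=1\}}\}\le\mathbf Eg(\|x-Z_{[1]}\|^2).$$

Now let $1\le i\le k$. If $x^{(i)}=0$, then $I\ne i+1$. Otherwise $T_i$ has a density $\pi_i(t)$ proportional to $(1-t^2/s^2)_+^{(d_i-3)/2}$, where $s^2=\sigma_i^2\|x^{(i)}\|^2\le v_id_i$. For $\varepsilon_i<t<s$,
$$\frac{s^2-t^2}{s^2-(t-\varepsilon_{i+1})^2}\le1-\frac{\varepsilon_{i+1}^2}{s^2}.$$
Using $d_i-3\ge d_i/2$ and the definition of $v_i$, we get
$$\pi_i(t)\le\exp(-i)\,\pi_i(t-\varepsilon_{i+1})\qquad(t>\varepsilon_i).$$

As $\|Z^{(i)}\|$ is constant, $\|x-Z_{[i+1]}\|^2=Q-2T_i$ with $Q$ independent of $T_i$. By (13),
$$\begin{aligned}\mathbf E\{g(\|x-Z\|^2)1_{\{I=i+1\}}\}&\le\mathbf E\int_{\{\varepsilon_i<t<s\}}g\big(Q-2(t-\varepsilon_{i+1})\big)\pi_i(t)\,dt\\&\le\exp(-i)\,\mathbf Eg(\|x-Z_{[i+1]}\|^2).\end{aligned}$$
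Finally, $g\le2$, Chebyshev's inequality and (9) give
$$\mathbf E\{g(\|x-Z\|^2)1_{\{I>k+1\}}\}\le2\,\mathbf P\{T_{k+1}>\varepsilon_{k+1}\}\le\frac{2b_k^2}{d_{k+1}\varepsilon_{k+1}^2}\le2\alpha.$$
Adding these bounds gives (10).

*Step 5: conclusion.* Let $w=\nu(H)$ and $\beta=1/(4w+4)$. Take
$$\mu=\beta\gamma+(1-\beta)\nu/w\qquad\text{and}\qquad Y=1_A(X).$$
Then $\operatorname{ess\,sup}(m)=1$. By (10), for all $x\in H$ and $h\in\mathcal P_{n_k}$,
$$\mathbf E\{YK_{x,h}(X)\}\le\beta\int K_{x,h}\,d\nu+\beta(w+1)\alpha_{n_k}\le\frac14\big(\mathbf EK_{x,h}(X)+\alpha_{n_k}\big).$$
Lemma 1 and (3) yield $\limsup_k\hat M_{n_k}\le1/2$ a.s. So b) fails. □

**Proof of Corollary 1.** Condition c) of Theorem 1 says that, for every $\delta$, every subsequence has a further subsequence with $(\delta,C,U_n)$-edges at points $R_n$, where $C$ is fixed and $R_n\ge U_n\to\infty$.

**a)** Here $g_{n,h_n}(R)$ is proportional to $(h_n^2-R)_+^p+\beta_n$, where $\beta_n=h_n^{2p}/\log n$. If $h_n\to\infty$ and $\beta_n\to0$, then for large $n$ there is a $(\delta,p/\delta,h_n^2-\delta)$-edge at $h_n^2-\delta$.

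Conversely, let $\delta<2^{-p}$ and consider an edge at $R_n$. With $z=h_n^2-R_n$, the first condition in (5) forces $z>0$ and
$$(z-\delta)_+^p+\beta_n\le\delta(z^p+\beta_n).$$
This implies $z\le2\delta$, and then $\beta_n\le\delta(2\delta)^p/(1-\delta)$. Also $h_n^2>U_n$. Since $\delta$ and the original subsequence are arbitrary, $h_n\to\infty$ and $\beta_n\to0$.

**b), c), d)** Put $q=p/2$ and $\psi_n(R)=R^q/h_n^p$, so that $g_{n,h_n}=\exp(-\psi_n)+\alpha_n$. For $p\ne2$ let $\rho_n=h_n^{2p/(p-2)}$. Then $\psi_n(R)=\rho_n(R/\rho_n)^q$, and the asserted conditions read
$$\rho_n\to\infty\qquad\text{and}\qquad\rho_n=\begin{cases}o(\log\log n),&q>1,\\O(\log\log n),&q<1.\end{cases}\tag{14}$$

Assume (14) and fix $\delta$. Choose $w>0$ such that $\tau=qw^{q-1}$ satisfies $e^{-\tau\delta}<\delta$, and such that $w^q\rho_n\le\frac12\log\log n$ eventually. A large $w$ works if $q>1$, and a small one if $q<1$. Then
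$$g_{n,h_n}(w\rho_n+s)/g_{n,h_n}(w\rho_n)\to e^{-\tau s}$$
locally uniformly in $s$. Hence $L_n(\delta,\tau)\to\infty$.

Conversely, let $p>0$ be arbitrary and $\delta\le1/2$, and consider a subsequence with edges as above. The first condition in (5) gives
$$\psi_n(R_n)\le\log\log n\qquad\text{and}\qquad\psi_n(R_n+\delta)-\psi_n(R_n)\ge\log(1/\delta).$$
The second, with $u=1$, then gives $\psi_n(R_n)-\psi_n(R_n-1)\le2C+1$. Since $R_n\to\infty$, along the subsequence
$$\delta^{-1}\log(1/\delta)\le\liminf\psi_n'(R_n)\le\limsup\psi_n'(R_n)\le2C+1.\tag{15}$$

For $q\ne1$ we have $\psi_n'(R_n)=qw_n^{q-1}$ with $w_n=R_n/\rho_n$. By (15), $w_n$ stays away from $0$ and $\infty$. Thus $\rho_n\to\infty$, and $\rho_n/\log\log n\le w_n^{-q}$ is bounded. If $q>1$, (15) also makes $\limsup w_n^{-q}$ arbitrarily small for small $\delta$. Since the original subsequence is arbitrary, (14) follows.

For $q=1$ we have $\psi_n'=h_n^{-2}$. The lower bound in (15), being available for every $\delta$ within every subsequence, forces $h_n\to0$. This contradicts the upper bound. □

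**Proof of Corollary 2.** Suppose the infimum equals $c_0>0$. Then
$$g_{n,h}(R+\delta)\ge g_{n,h}(2R)\ge c_0\,g_{n,h}(R)\qquad(R\ge1).$$
So $L_n(\delta,C)\le1$ for $\delta<c_0$, and condition c) of Theorem 1 fails.

Now suppose the infimum is zero. Fix $\delta$ and put $\theta=\delta/2$. For $j\ge1$ let
$$t_j=\min\{t:\tilde K(t)=\theta^j\},\qquad\ell_j=t_{j+1}-t_j.$$
If $\ell_j/t_j$ were bounded away from zero, every interval $[t,2t]$ would contain a bounded number of the $t_j$, and the infimum would be positive. Hence there are indices $j$ for which $\ell_j/t_j=\min_{i\le j}\ell_i/t_i$ is arbitrarily small.

For such a $j$, choose an integer power $h$ of $2$ with $\delta/4<h^2\ell_j\le\delta$, and put $R=h^2t_j$. Then $R>\delta t_j/(4\ell_j)$ can be made arbitrarily large, and
$$\tilde K((R+\delta)/h^2)\le\theta\,\tilde K(R/h^2).$$
If $i\le j$ and $t_i\ge t_j/2$, then $h^2\ell_i>\delta/8$. So for $0\le u\le R/2$, the interval $[R-u,R)$ contains at most $8u/\delta$ of the points $h^2t_i$. Therefore
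$$\tilde K((R-u)/h^2)\le\theta^{-1-8u/\delta}\,\tilde K(R/h^2).$$
For all large $n$ we have $h\in\mathcal P_n$, and $g_{n,h}$ has a $(\delta,C,R/2)$-edge at $R$ with $C=(8/\delta)\log(2/\delta)$. Thus $L_n(\delta,C)\to\infty$, and Theorem 1 applies. □
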